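# On hidden convexity in generic multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when increasing transformations of the objectives make the upper image set of a generic smooth multiobjective problem convex. We assume $\mathcal C^\infty$ data and a compact feasible set satisfying the linear independence constraint qualification. For almost every linear perturbation of the objectives, three properties are equivalent: every weighted Chebyshev problem has a unique minimal point, some finite power $p$ of the shifted objectives has a convex upper image set, and some monotone $\mathcal C^1$-transformation yields a convex upper image set. We also identify the smallest such $p$. For $m\geqq3$ objectives and almost every polynomial perturbation of degree at most $2m+1$, merely continuous component-wise transformations convexify no further problems. As an application, we characterize generically when one exponent suffices for the compromise approach with nonnegative weights to find all nondominated points, provided that all efficient points lie on faces of dimension at least $m-1$.

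**Key words:** Hidden convexity, multicriteria optimization, genericity, Chebyshev scalarization, compromise approach

## 1 Introduction

This paper asks which problems of the form

$$(MOP)\qquad \min\ f(x)\quad\text{s.t.}\quad x\in X$$

can be made convex in the image space. The compact set $X\subseteq\mathbb R^n$ and the objectives $f_1,\dots,f_m$ are given by smooth, possibly nonconvex functions (Assumption 2.1). We write $Y:=f(X)$ and call $P:=Y+\mathbb R^m_{\geqq}$ the upper image set. Composing each objective with a strictly increasing function changes no efficient point, but it may make the upper image set convex. Weighted sums of the new objectives then generate all efficient points.

Sets which can be convexified in this way were investigated in [21], and [8] shows that some sets in $\mathbb R^3$ cannot. In optimization the main candidate is the $p$-th power of the shifted objectives, whose weighted sums form the compromise approach. The question whether a finite exponent suffices goes back to [4] and [18, Rem. 3.4.2]. A positive answer is given in [12] under assumptions which include that the nondominated set is the graph of a smooth function. In that setting, [5] estimates the exponent and [13] treats exponential transformations.

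Our starting point is [15]. There, monotone $\mathcal C^1$-transformations of boxes are shown to be component-wise, and the question of a finite exponent is posed under milder assumptions. The companion paper [16] characterizes the differentiable transformations which preserve efficiency and supportedness, and considers transformations that make unsupported points supported.

Our answer involves neither derivatives nor the shape of the nondominated set. We call $MOP$ *tie-free* if for any two different points $x,x'\in X$ there is some $x''\in X$ with

$$f_j(x'')<\max\{f_j(x),f_j(x')\}\quad\text{for all } j\in[m]:=\{1,\dots,m\}.\tag{1.1}$$

Equivalently, every weighted Chebyshev problem has exactly one minimal point. We prove the following.

- For almost every linear perturbation of $f$, a finite power convexifies the upper image set if and only if the problem is tie-free. Otherwise no monotone $\mathcal C^1$-transformation does. In the tie-free case a pointwise matrix inequality determines the smallest exponent (Theorem 4.5).
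- For $m\geqq3$ and almost every polynomial perturbation of degree at most $2m+1$, a problem with a tie cannot even be convexified by continuous strictly increasing functions. This fails for $m=2$ (Theorem 5.4, Example 5.5).
- For almost every linear perturbation, if at most $n-m+1$ constraints are active at each efficient point, then the compromise approach with nonnegative weights finds all nondominated points with one finite exponent if and only if the problem is tie-free (Theorem 6.1).

The first result is a multiobjective counterpart of the Bunt–Motzkin theorem [14], by which uniqueness of nearest points forces convexity. Unlike that theorem, it is false without genericity (Example 4.1). Both alternatives occur stably, and fronts that switch between different local solutions are observed in applications [2].

The difficulty is that all weights must be controlled at once. Results such as [20] and [9] give second order conditions, respectively uniqueness of optimal objective vectors, for almost every parameter. Yet a single degenerate weight can rule out every finite exponent, and such weights cannot in general be removed by perturbation. We exclude them by a topological argument on the set of Karush–Kuhn–Tucker (KKT) points, whose manifold structure we obtain by the method of [10].

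Section 2 collects definitions, and Section 3 establishes the generic properties that we need. Section 4 contains the main theorem. Nonsmooth transformations are treated in Section 5 and the compromise approach in Section 6. Section 7 lists what remains open.

## 2 Preliminaries

The relations $\leqq$ and $<$ between vectors are meant component-wise, and $e$ is the all-ones vector. We write $X_e$ and $X_{we}$ for the efficient and weakly efficient sets, and $Y_{nd}$ for the nondominated set. The standard simplex in $\mathbb R^m$ is $\Delta$, and $\Delta_J$ consists of its elements with support $J$. The following assumption is in force throughout.

**Assumption 2.1.** *We have $m\geqq2$, and*
$$X=\{x\in\mathbb R^n\mid g_i(x)=0,\ i\in E,\quad g_i(x)\leqq0,\ i\in G\}$$
*is nonempty and compact, with finite index sets $E$ and $G$. The functions $f$ and $g_i$ are $\mathcal C^\infty$ on $\mathbb R^n$. At each $x\in X$ the gradients of the active constraints are linearly independent (LICQ).*

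**Definition 2.2.** *A transformation is a map $\Phi(y)=(\varphi_1(y_1),\dots,\varphi_m(y_m))$ with increasing homeomorphisms $\varphi_j$ of $\mathbb R$. It is a $\mathcal C^1$-transformation if all $\varphi_j$ have continuous positive derivatives. It convexifies $MOP$ if $\Phi(P)=\Phi(Y)+\mathbb R^m_{\geqq}$ is convex.*

Only the values on the compact set $Y$ matter. By [15, Th. 3.8], this definition therefore covers all monotone $\mathcal C^1$-transformations between open boxes whose domain contains $Y$, up to a permutation.

Fix a utopia point $\widehat\alpha$, so that $u_j(x):=f_j(x)-\widehat\alpha_j>0$ on $X$. For $p\in[1,\infty)$ let $\Phi^p$ be given on $P$ by $\varphi_j(y_j)=(y_j-\widehat\alpha_j)^p$. The compromise problem with weight $w\in\Delta$ is

$$(C_p(w))\qquad\min\ \sum_{j=1}^m w_j\,u_j(x)^p\quad\text{s.t.}\quad x\in X.$$

The weighted Chebyshev problem with $w>0$ minimizes $\max_j w_ju_j(x)$ over $X$.

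The function
$$\tau(y):=\min_{x\in X}\max_{j\in[m]}\,(f_j(x)-y_j)$$
is Lipschitz continuous and nonincreasing, and $\tau(y+te)=\tau(y)-t$. We have $P=\{\tau\leqq0\}$ and $\operatorname{bd}P=\{\tau=0\}$. Hence projection along $e$ is a bi-Lipschitz homeomorphism of $\operatorname{bd}P$ onto $\mathbb R^{m-1}$. Put $X(y):=\{x\in X\mid f(x)\leqq y\}$. A *tie* is a point $y\in\operatorname{bd}P$ for which $X(y)$ has more than one element.

**Lemma 2.3.** *The following are equivalent: $MOP$ is tie-free, no tie exists, and every weighted Chebyshev problem has a unique minimal point.*

*Proof.* No $x''$ satisfies (1.1) exactly if the component-wise maximum of $f(x)$ and $f(x')$ lies in $\operatorname{bd}P$. This holds exactly if $x,x'\in X(y)$ for some $y\in\operatorname{bd}P$. If the Chebyshev problem with weight $w$ has optimal value $t$, its minimal points form $X(y)$ for the boundary point $y_j=\widehat\alpha_j+t/w_j$. Every $y\in\operatorname{bd}P$ arises in this way, from $w_j=1/(y_j-\widehat\alpha_j)$. □

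We call $(x,\lambda)\in X\times\Delta$ a *critical pair* if some $\mu$ satisfies

$$\ell(x,\lambda,\mu):=\sum_j\lambda_j\nabla f_j(x)+\sum_i\mu_i\nabla g_i(x)=0,\qquad \mu_i\geqq0,\quad\mu_ig_i(x)=0,\quad i\in G.\tag{2.1}$$

By LICQ the set $\mathcal K$ of critical pairs is compact, and $\mu$ is unique and continuous on it. With a critical pair we associate

$$\begin{gathered}
J:=\{j\mid\lambda_j>0\},\qquad I:=E\cup\{i\in G\mid\mu_i>0\},\qquad A:=\{i\mid g_i(x)=0\},\\
H:=\sum_j\lambda_jD^2f_j(x)+\sum_i\mu_iD^2g_i(x),\\
V:=\{v\mid\langle\nabla g_i(x),v\rangle=0,\ i\in I\},\qquad N:=\{v\in V\mid\langle\nabla f_j(x),v\rangle=0,\ j\in J\}.
\end{gathered}$$

The pair is *basic* if the vectors $(\nabla f_j(x),1)$, $j\in J$, and $(\nabla g_i(x),0)$, $i\in I$, are linearly independent. By (2.1) their orthogonal complement is $N\times\{0\}$. Thus $V$ and $N$ vary continuously among basic pairs with the same $J$ and $I$.

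**Remark 2.4.** For fixed $x$, the solutions $(\lambda,\mu)$ of (2.1) with $\lambda\in\Delta$ form a polytope whose vertices are the basic ones. So each solution is a convex combination of basic solutions whose index sets are contained in $J$ and $I$. Their spaces $V$ and $N$ contain those of the given solution.

A *critical triple* $(x,\lambda,y)$ consists of a critical pair and a vector $y\geqq f(x)$ with $y_j=f_j(x)$ for $j\in J$. These are the KKT conditions at $(x,0)$ for

$$\min_{x,t}\ t\quad\text{s.t.}\quad f(x)\leqq y+te,\quad x\in X.\tag{2.2}$$

Problem (2.2) has optimal value $\tau(y)$ and satisfies the Mangasarian–Fromovitz constraint qualification. Hence any $y\in\operatorname{bd}P$ and $x\in X(y)$ belong to a critical triple. We denote the set of critical triples by $\mathcal M$. A triple is *strict* if $I=A$ and $y_j>f_j(x)$ for all $j\notin J$. At a strict basic triple, (2.2) satisfies LICQ and strict complementarity.

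Genericity will come from the parametric form of Sard's theorem [6, Ch. 2].

**Lemma 2.5.** *Let $W$ be a smooth manifold and $\mathcal P$ a finite-dimensional vector space. If $0$ is a regular value of a smooth map $\Theta$ from an open subset of $W\times\mathcal P$ to $\mathbb R^k$, then $0$ is a regular value of $\Theta(\cdot,a)$ for almost every $a\in\mathcal P$.*

## 3 Regular problems

For $E\subseteq A\subseteq E\cup G$, let $X_A$ be the set of points in $\mathbb R^n$ at which the $g_i$, $i\in A$, vanish and have linearly independent gradients. It is a manifold of dimension $n-|A|$. Vectors in $\mathbb R^I$ are extended by zeros.

**Definition 3.1.** *$MOP$ is regular if the following conditions hold.*

*(R1) For all $J\neq\emptyset$ and $E\subseteq I\subseteq A$, zero is a regular value of $\ell:X_A\times\Delta_J\times\mathbb R^I\to\mathbb R^n$.*

*(R2) Every critical pair with $v^\top Hv=0$ for some $v\in N\setminus\{0\}$ is a limit of critical pairs, with the same $J$ and $I$, at which $H$ is not positive semi-definite on $N$.*

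*(R3) If $(x,\lambda)$ and $(x',\lambda)$ are critical pairs and $f_j(x)=f_j(x')$ for all $j\in J$, then $x=x'$.*

**Proposition 3.2.** *Let $\mathcal P$ be a finite-dimensional space of smooth maps $\mathbb R^n\to\mathbb R^m$ which contains the linear maps. For almost every $a\in\mathcal P$, the problem with objective function $f+a$ is regular.*

*Proof.* There are finitely many index sets, so we may fix them. In the formulas, $f$ stands for the perturbed function.

Adding $\langle b_j,x\rangle$ to each $f_j$ adds $\sum_j\lambda_jb_j$ to $\ell$. Lemma 2.5 therefore gives (R1).

For (R2), fix $j_0\in J$. Consider the manifold of all $(x,\lambda,\mu,v)$ with $(x,\lambda,\mu)\in X_A\times\Delta_J\times\mathbb R^I$ and $v\in V$, and the map
$$\Theta:=\Big(\ell(x,\lambda,\mu),\ \big(\langle\nabla f_j(x),v\rangle\big)_{j\in J\setminus\{j_0\}},\ v^\top Hv\Big).$$
We restrict it to the open set of points and perturbations for which $Hv\notin V^\perp$. There $v\ne0$. The vectors $b_j$, $j\neq j_0$, change the second block arbitrarily, and $b_{j_0}$ changes the first one arbitrarily. They do not affect the third block, which has a nonzero derivative with respect to $v\in V$. So $\Theta$ is a submersion, and for almost every $a$ zero is a regular value of $\Theta(\cdot,a)$.

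Take such an $a$ for which (R1) holds, and let a critical pair and $v$ be as in (R2). If $Hv\in V^\perp$, then $v$ is orthogonal to all vectors
$$H\dot x+\sum_{j\in J}\dot\lambda_j\nabla f_j(x)+\sum_{i\in I}\dot\mu_i\nabla g_i(x)$$
with $\dot x$ tangent to $X_A$. This contradicts (R1). Hence $(x,\lambda,\mu,v)$ is a regular zero of $\Theta(\cdot,a)$, and values $(0,0,-\varepsilon)$ with $\varepsilon>0$ are attained arbitrarily close to it. These points yield critical pairs with the same $J$ and $I$. Their vectors $v$ lie in $N$, since the equation for $j_0$ follows from $\ell=0$. This proves (R2).

For (R3), consider $\langle\lambda,f(x)-f(x')\rangle$ for $x\in X_A$, $x'\in X_{A'}$, $x\ne x'$ and $\lambda\in\Delta_J$. Its derivative with respect to the $b_j$ is nonzero, so zero is a regular value for almost every $a$. A violation of (R3), with active sets $A$ and $A'$, would be a zero with vanishing derivative. □

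The next lemma is a version of the manifold theorem in [10].

**Lemma 3.3.** *Under (R1), $\mathcal M$ is a topological manifold of dimension $m-1$ without boundary. Each critical triple is a limit of strict triples with the same $J$ and $I$.*

*Proof.* Put $\xi:=\lambda+f(x)-y$ and $\zeta:=\mu+g(x)$. We recover $\lambda_j=\max\{\xi_j,0\}$, as well as $\mu_i=\max\{\zeta_i,0\}$ for $i\in G$ and $\mu_i=\zeta_i$ for $i\in E$. With these substitutions, $\mathcal M$ is homeomorphic to the set of solutions $(x,\xi,\zeta)$ of
$$\ell(x,\lambda,\mu)=0,\qquad g(x)=\zeta-\mu,\qquad\langle e,\lambda\rangle=1.$$
The number of unknowns exceeds the number of equations by $m-1$.

At a given solution, regard the vanishing components among $\xi_j$, $j\in[m]$, and $\zeta_i$, $i\in G$, as parameters. Locally the system is smooth in the other unknowns, with a jointly continuous derivative. This derivative is surjective. Indeed, the equations for $i\notin A$ determine $\zeta_i$, the equations for $i\in A$ and the normalization define $X_A\times\Delta_J$, and (R1) applies to the first equation.

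By the implicit function theorem with continuous parameters, the solution set is locally the graph of a continuous function of $m-1$ coordinates, which include all the parameters. Slightly negative parameter values give the asserted strict triples. □

**Lemma 3.4.** *Let $MOP$ be regular, $\Phi$ a transformation and $w\in\Delta$. Let $y$ minimize $\langle w,\Phi(\cdot)\rangle$ over $P$. If each $\varphi_j$ with $w_j>0$ has a finite positive derivative at $y_j$, then $y$ is not a tie.*

*Proof.* Each $x\in X(y)$ minimizes $\langle w,\Phi(f(\cdot))\rangle$ over $X$ and satisfies $f_j(x)=y_j$ whenever $w_j>0$. This function is differentiable at $x$. So $(x,\lambda)$ is critical, where $\lambda$ has the support of $w$ and entries proportional to $w_j\varphi_j'(y_j)$. Since $\lambda$ does not depend on $x$, (R3) applies. □

## 4 Convexification of tie-free problems

We first show that some regularity is needed.

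**Example 4.1.** Let $X=[-1/2,1/2]$ and $f(x)=(x^3,-x^3-x^4)$. The first objective is strictly increasing and the second strictly decreasing, so any $x''$ between $x$ and $x'$ satisfies (1.1). Up to a constant, the objective function of $C_p(w)$ equals $(c_1-c_2)x^3-c_2x^4+O(x^6)$ with $c\geqq0$ and $c\neq0$. It is never minimal at the efficient point $0$. Hence no $\Phi^p$ convexifies this tie-free problem.

We put
$$\mathcal M_0:=\{(x,\lambda,y)\in\mathcal M\mid y\in\operatorname{bd}P\},\qquad\mathcal K_0:=\{(x,\lambda)\in\mathcal K\mid x\in X_{we}\}.$$
The following lemma is the key step. It says that in a regular tie-free problem, global minimality cannot be lost along a path of critical triples.

**Lemma 4.2.** *Let $MOP$ be regular and tie-free. Then $\mathcal M_0$ is a connected component of $\mathcal M$. Moreover, $\mathcal K_0$ is compact, connected and open in $\mathcal K$.*

*Proof.* The set $\mathcal M_0$ is closed. The projection $\pi:\mathcal M_0\to\operatorname{bd}P$, $(x,\lambda,y)\mapsto y$, is surjective, and it is proper because $X\times\Delta$ is compact. Since $y$ determines $x$, each fibre of $\pi$ is compact and convex. As $\operatorname{bd}P$ is connected, so is $\mathcal M_0$. Let $\mathcal M_1$ be the component of $\mathcal M$ containing it.

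We use two results on Alexander–Spanier cohomology $\bar H$ with coefficients in $\mathbb Z_2$ [19, Sec. 6.9]. The Vietoris–Begle theorem states that a continuous surjection between compact Hausdorff spaces with acyclic fibres induces isomorphisms in cohomology. We apply it to the extension of $\pi$ to the one-point compactifications. For cohomology with compact supports this gives
$$\bar H_c^{m-1}(\mathcal M_0)\cong\bar H_c^{m-1}(\mathbb R^{m-1})\cong\mathbb Z_2.$$
The duality theorem for a closed subset of an $(m-1)$-manifold applies by Lemma 3.3 and states that
$$\bar H_c^{m-1}(\mathcal M_0)\cong H_0(\mathcal M_1,\mathcal M_1\setminus\mathcal M_0).$$
Since $\mathcal M_1$ is pathwise connected, the last group vanishes unless $\mathcal M_1\setminus\mathcal M_0$ is empty. Thus $\mathcal M_0=\mathcal M_1$, and in particular $\mathcal M_0$ is open in $\mathcal M$.

The set $\mathcal K_0$ is the preimage of $\mathcal M_0$ under $(x,\lambda)\mapsto(x,\lambda,f(x))$, so it is open and closed in $\mathcal K$. It is also the image of $\mathcal M_0$ under $(x,\lambda,y)\mapsto(x,\lambda)$, so it is connected. □

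**Lemma 4.3.** *Let $MOP$ be regular and tie-free. Then $H$ is positive definite on $N$ at every pair in $\mathcal K_0$.*

*Proof.* Since $H$ is linear in $(\lambda,\mu)$, by Remark 2.4 it suffices to consider a basic pair $(x,\lambda)\in\mathcal K_0$.

By Lemmas 3.3 and 4.2, $(x,\lambda,f(x))$ is a limit of strict basic triples in $\mathcal M_0$ with the same $J$ and $I$. Each of them gives a global minimal point of (2.2) at which LICQ holds. By the second order necessary condition, $H$ is positive semi-definite on $N$ there. Passing to the limit shows semi-definiteness at every basic pair in $\mathcal K_0$.

Suppose that $v^\top Hv=0$ at $(x,\lambda)$ for some $v\in N\setminus\{0\}$. Then (R2) provides nearby critical pairs with the same $J$ and $I$ at which semi-definiteness fails. They are basic, and they lie in $\mathcal K_0$ by Lemma 4.2. This is a contradiction. □

For a critical pair define
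$$B:=\sum_j\frac{\lambda_j}{u_j(x)}\nabla f_j(x)\nabla f_j(x)^\top,$$
and let $\omega_p(x,\lambda)\in\Delta$ have entries proportional to $\lambda_ju_j(x)^{1-p}$. Differentiation shows that $(x,\lambda)\mapsto(x,\omega_p(x,\lambda))$ is a homeomorphism of $\mathcal K$ onto the set of all $(x,w)\in X\times\Delta$ for which $x$ is a KKT point of $C_p(w)$. The Hessian of the Lagrangian of $C_p(w)$ at this point is a positive multiple of $H+(p-1)B$. We put

$$p^*:=\inf\{p\geqq1\mid H+(p-1)B\text{ is positive semi-definite on }V\text{ at all pairs in }\mathcal K_0\}.\tag{4.1}$$

**Lemma 4.4.** *Let $MOP$ be regular and tie-free. Then $p^*<\infty$. For $p>p^*$ the map $\omega_p:\mathcal K_0\to\Delta$ is a homeomorphism. The $x$-component $x_p(w)$ of its inverse is Lipschitz continuous and is the unique minimal point of $C_p(w)$.*

*Proof.* The matrix $B$ is positive semi-definite, and $V\cap\ker B=N$. By Lemma 4.3 and Finsler's lemma, at each pair in $\mathcal K_0$ the matrix $H+(p-1)B$ is positive definite on $V$ for large $p$. This persists at nearby pairs, because their index sets $I$ contain the given one. Compactness yields $p^*<\infty$.

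Let $p>p^*$. Both summands in
$$H+(p-1)B=\big(H+(p^*-1)B\big)+(p-p^*)B$$
are positive semi-definite on $V$. If both quadratic forms vanish at $v\in V$, then $v\in N$ and $v^\top Hv=0$, so $v=0$. Hence the sum is positive definite on $V$. This is the strong second order sufficient condition for $C_p(w)$.

By Robinson's theorem [17], this condition and LICQ imply that the KKT point and its multiplier extend to a locally unique Lipschitz continuous function of the parameter $w$. Since $\mathcal K_0$ is open in $\mathcal K$, the map $\omega_p:\mathcal K_0\to\Delta$ is a local homeomorphism. Its domain is compact, so it is a covering map. As $\mathcal K_0$ is connected and $\Delta$ is simply connected, it is a homeomorphism. The function $x_p$ is locally Lipschitz on the compact set $\Delta$, hence Lipschitz.

Every global minimal point of $C_p(w)$ is a weakly efficient KKT point. It therefore equals $x_p(w)$. □

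**Theorem 4.5.** *Let $MOP$ be regular, as is the case after almost every linear perturbation of $f$. Then the following assertions are equivalent.*

*(a) $MOP$ is tie-free.*

*(b) $\Phi^p$ convexifies $MOP$ for some $p\in[1,\infty)$.*

*(c) Some $\mathcal C^1$-transformation convexifies $MOP$.*

*If they hold, then $\Phi^p$ convexifies $MOP$ exactly for $p\geqq p^*$. For $p>p^*$, every problem $C_p(w)$ has a unique minimal point $x_p(w)$, and $x_p$ is a Lipschitz map of $\Delta$ onto $X_e=X_{we}$.*

*Proof.* Clearly (b) implies (c). Under (c), the convex set $\Phi(P)$ is supported at each boundary point by some $w\in\Delta$. Lemma 3.4 then gives (a).

Assume (a) and let $p>p^*$. For $y\in\operatorname{bd}P$ choose $(x,\lambda,y)\in\mathcal M_0$ and put $w:=\omega_p(x,\lambda)$. By Lemma 4.4 we have $x=x_p(w)$. Since $y_j=f_j(x)$ whenever $w_j>0$, the point $y$ minimizes $\langle w,\Phi^p(\cdot)\rangle$ over $P$. By continuity in $p$, this also holds for $p=p^*$.

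Thus, for $p\geqq p^*$, every boundary point of $Q:=\Phi^p(P)$ has a supporting half-space with normal in $\Delta$. If $z\notin Q$, then $z+te\in\operatorname{bd}Q$ for some $t>0$, and the half-space at that point excludes $z$. So $Q$ is convex, which proves (b).

For $p>p^*$, every weakly efficient point belongs to a pair in $\mathcal K_0$ and is therefore some $x_p(w)$. As the unique minimal point of $C_p(w)$, it is efficient.

It remains to show that $p\geqq p^*$ if $\Phi^p(P)$ is convex. Let $(x,\lambda,y)\in\mathcal M_0$ be strict and basic, and let $w\in\Delta$ support $\Phi^p(P)$ at $\Phi^p(y)$. Then $x$ is a minimal point of $C_p(w)$, and $w_j=0$ for $j\notin J$. So $w=\omega_p(x,\lambda')$ for a critical pair whose index sets are contained in $J$ and $I=A$. Linear independence forces $\lambda'=\lambda$.

By the second order necessary condition for $C_p(w)$, the matrix $H+(p-1)B$ is positive semi-definite on $V$. As in the proof of Lemma 4.3, this extends to all basic pairs in $\mathcal K_0$ by approximation, and to all pairs in $\mathcal K_0$ by Remark 2.4. Hence $p\geqq p^*$. □

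A parametrization of the efficient set by the weight simplex is known for strongly convex problems, see [7]. Theorem 4.5 obtains it for regular problems from (1.1) alone.

**Example 4.6.** Let $X=[0,1]$, $f(x)=(x,-x-x^2)$ and $\widehat\alpha=(-1,-3)$. The nondominated set is a strictly concave arc. The problem is regular and tie-free, and it stays tie-free under small perturbations. The pairs with $V\ne\{0\}$ have $\lambda$ proportional to $(1+2x,1)$, so (4.1) requires
$$(p-1)\left(\frac{1+2x}{1+x}+\frac{(1+2x)^2}{3-x-x^2}\right)\geqq2,\qquad x\in[0,1].$$
The bracket is smallest at $x=0$, which gives $p^*=5/2$.

## 5 Nonsmooth transformations

A transformation with kinks might be expected to straighten out ties. We show that generically this is impossible for $m\geqq3$.

A *subproblem* arises by retaining at least two of the objectives. In statements about a subproblem, $m$ denotes their number. A subset of $\operatorname{bd}P$ is *negligible* if its $(m-2)$-dimensional Hausdorff measure is zero. For $m=2$ this means that it is empty.

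A critical triple is *nondegenerate* if it is strict and basic and the quadratic form of $H$ on $N$ is nonsingular. We call a tie $y$ *clean* if

- all critical triples $(x,\lambda,y)$ are nondegenerate, and
- whenever two of them have different points $x$ and the same set $J$ with $|J|\geqq3$, the span of their vectors $\lambda$ contains no coordinate unit vector.

**Lemma 5.1.** *After almost every perturbation of $f$ by a polynomial map of degree at most $2m+1$, the problem and all its subproblems have the following properties.*

*(a) They are regular.*

*(b) $X(y)$ has at most $m$ elements for each $y\in\operatorname{bd}P$.*

*(c) The ties which are not clean form a negligible set.*

*(d) At a tie of a subproblem with two objectives, the two elements of $X(y)$ differ in each omitted objective.*

*Proof.* Part (a) is Proposition 3.2. Consider $k\leqq m+1$ critical triples $(x^l,\lambda^l,y)$ with distinct points $x^l$. Fix their index sets $J_l,I_l,A_l$ and $J_l^*:=\{j\mid f_j(x^l)=y_j\}$. The unknowns $y\in\mathbb R^m$ and $(x^l,\lambda^l,\mu^l)\in X_{A_l}\times\Delta_{J_l}\times\mathbb R^{I_l}$ satisfy
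$$\ell(x^l,\lambda^l,\mu^l)=0,\qquad f_j(x^l)=y_j,\quad j\in J_l^*,\quad l\in[k].$$
Polynomials of degree at most $2k-1$ attain arbitrary values and gradients at $k$ distinct points. By Lemma 2.5, for almost every perturbation the solutions thus form a manifold of dimension

$$m-k-\sum_{l=1}^k\big(|A_l\setminus I_l|+|J_l^*\setminus J_l|\big).\tag{5.1}$$

For $k=m+1$ it is empty, which proves (b). For $m=k=2$, equality of an omitted objective at $x^1$ and $x^2$ is one more independent equation. This proves (d).

For (c) let $k=2$. We show that each way of violating cleanness confines $y$ to the image of countably many manifolds of dimension at most $m-3$.

If a triple is not strict, this follows from (5.1). If it is not basic, Remark 2.4 yields a non-strict triple with the same $x$ and $y$.

Suppose that $\lambda^1,\lambda^2\in\Delta_J$ with $|J|\geqq3$, and that their span contains the $j$-th unit vector. Then $j\in J$, and their restrictions to $J\setminus\{j\}$ are proportional. This restricts the unknowns to a submanifold of codimension $|J|-2\geqq1$, to which Lemma 2.5 applies as before.

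Finally, include the perturbation among the unknowns, and consider the open part of the solution manifold where the first pair is basic. Add
$$\|x-x^2\|^2\,(x-x^1)^\top C(x-x^1),\qquad C=C^\top,$$
to an objective in $J_1$. This preserves all equations and changes the restriction of $H$ to $N$ at the first pair arbitrarily. The singular symmetric matrices form finitely many manifolds of positive codimension. Hence the solutions with a singular restriction lie in countably many submanifolds of positive codimension. By Sard's theorem, their fibres over almost every perturbation have dimension at most $m-3$. □

Let $y^0$ be a tie with $X(y^0)=\{x^1,\dots,x^k\}$. Choose disjoint closed balls $U_l$ centred at the $x^l$, and define $\tau_l$ like $\tau$, with $X\cap U_l$ in place of $X$. Near $y^0$ we have $\tau=\min_l\tau_l$, and the minimal points defining $\tau_l(y)$ tend to $x^l$ as $y\to y^0$. Let $T(y^0)$ be the set of points in $\operatorname{bd}P$ at which at least two of the $\tau_l$ vanish. All these points are ties.

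**Lemma 5.2.** *Let $MOP$ be regular, and let $y^0$ be a tie with finite $X(y^0)$. If $W$ is a sufficiently small open neighbourhood of $y^0$ in $\operatorname{bd}P$, then every connected dense subset of $W$ meets $T(y^0)$.*

*Proof.* Otherwise exactly one $\tau_l$ vanishes at each point of such a subset. Its index is locally constant and hence constant, say $l=1$. By density, $\tau_1=0\leqq\tau_2$ on $W$. Since $\tau_2-\tau_1$ is constant along $e$, it has a local minimum at $y^0$ in $\mathbb R^m$. So the Clarke subdifferentials $\partial\tau_1(y^0)$ and $\partial\tau_2(y^0)$ have a common element $-\lambda$ [1, Sec. 2.3]. We show that $(x^l,\lambda,y^0)\in\mathcal M$ for $l=1,2$, which contradicts (R3).

Let $\tau_l$ be differentiable at a point $y$ near $y^0$. After a shift along $e$ we may assume $\tau_l(y)=0$. Let $x$ attain this minimum. Monotonicity and $\tau_l(y+te)=\tau_l(y)-t$ give $\lambda':=-\nabla\tau_l(y)\in\Delta$. If $f_j(x)<y_j$, a small decrease of $y_j$ does not change $\tau_l$, so $\lambda_j'=0$. Moreover,
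$$\tau_l\big(y+f(x')-f(x)\big)\leqq0,\qquad x'\in X\cap U_l,$$
with equality at $x'=x$. The KKT conditions for this local maximum show $(x,\lambda',y)\in\mathcal M$.

The set $\partial\tau_l(y^0)$ is the convex hull of the limits of such gradients [1, Th. 2.5.1]. Since $\mathcal M$ is closed and $\{\lambda\mid(x^l,\lambda,y^0)\in\mathcal M\}$ is convex, the claim follows. □

At a clean tie $y^0$, each minimal point of (2.2) satisfies LICQ, strict complementarity and the second order sufficient condition. The sensitivity theorem [3] then shows that, near $y^0$, each $\tau_l$ is smooth and attained at a unique point. Moreover, $-\nabla\tau_l$ is the multiplier $\lambda$, and its support $J_l$ is constant. By (R3) these multipliers are pairwise different elements of $\Delta$, so they are pairwise linearly independent. Consequently all ties near $y^0$ lie in the $(m-2)$-dimensional manifolds

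$$\{y\mid\tau_l(y)=\tau_{l'}(y)=0\},\qquad l\ne l'.\tag{5.2}$$

We call a tie $y$ *planar* if, for some $J$ with $|J|=2$, the point $y_J$ is a tie of the subproblem with objectives $J$ and all $x\in X(y)$ satisfy $f_J(x)=y_J$.

**Lemma 5.3.** *Let $m\geqq3$, let (a)–(c) of Lemma 5.1 hold, and let a transformation $\Phi$ convexify $MOP$. Then the ties which are not planar form a negligible set.*

*Proof.* Let $y^0$ be a clean tie, and let $w\in\Delta$, with support $J$, support $\Phi(P)$ at $\Phi(y^0)$. We claim that $J_l=J$ for all $l$. For $j\in J\setminus J_l$ we could decrease $y^0_j$ within $P$. For $j\in J_l\setminus J$, increasing $y^0_j$ would give a minimal point of $\langle w,\Phi(\cdot)\rangle$ in the interior of $P$. Both are impossible. The same argument shows that all supporting weights at boundary points near $y^0$ have support $J$.

Condition (R3) excludes $|J|=1$, and for $|J|=2$ the tie $y^0$ is planar. It therefore suffices to prove that for $|J|\geqq3$ the ties near $y^0$ form a negligible set.

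We first show that $\varphi_i$ is bi-Lipschitz near $y_i^0$ for each $i\in J$, using the standard sequences of conjoint measurement [11]. Choose two further indices $j,h\in J$ and fix the remaining coordinates at their values in $y^0$. Near $y^0$, the difference quotients of $\tau=\min_l\tau_l$ in the coordinates $i,j,h$ lie between two negative constants. So, over a small open rectangle, this section of $P$ is an epigraph $y_h\geqq\gamma(y_i,y_j)$, and the difference quotients of $\gamma$ in each variable lie between two negative constants.

The transformed function
$$\Gamma(z_i,z_j):=\varphi_h\big(\gamma(\varphi_i^{-1}(z_i),\varphi_j^{-1}(z_j))\big)$$
is convex and strictly decreasing in each variable. On a smaller rectangle, its difference quotients in each variable thus also lie between two negative constants.

Let $s<s'$ be close to $y_i^0$, and let $\delta>0$ be small. Put $\delta':=\varphi_j(y_j^0+\delta)-\varphi_j(y_j^0)$. Starting from $s_0:=s$, define $s_{r+1}$ by
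$$\gamma(s_{r+1},y_j^0)=\gamma(s_r,y_j^0+\delta)$$
until $s'$ is passed. Up to constant factors, each step $s_{r+1}-s_r$ equals $\delta$, and each increment $\varphi_i(s_{r+1})-\varphi_i(s_r)$ equals $\delta'$. Summation gives
$$\frac1c\,\frac{\delta'}{\delta}\leqq\frac{\varphi_i(s')-\varphi_i(s)}{s'-s}\leqq c\,\frac{\delta'}{\delta}$$
for all sufficiently small $\delta$, with $c$ independent of $s,s',\delta$. Using the same $\delta$ for two intervals, we see that any two difference quotients of $\varphi_i$ near $y^0_i$ differ by a factor of at most $c^2$. Thus $\varphi_i$ is bi-Lipschitz there. In particular, it has a finite positive derivative outside a null set $Z_i$.

By Lemma 3.4, every tie $y$ near $y^0$ satisfies $y_i\in Z_i$ for some $i\in J$. Since $y^0$ is clean, the coordinate $y_i$ has a nonzero differential on each manifold (5.2) near $y^0$. So these ties form a negligible set. □

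**Theorem 5.4.** *Let $m\geqq3$. After almost every perturbation of $f$ by a polynomial map of degree at most $2m+1$, assertions (a)–(c) of Theorem 4.5 are also equivalent to:*

*(d) Some transformation convexifies $MOP$.*

*Proof.* Assume the properties in Lemma 5.1. Clearly (c) implies (d). Suppose that (d) holds and that a tie exists.

For $d\geqq2$, removing a set of $(d-1)$-dimensional measure zero from a connected open subset of $\mathbb R^d$ leaves a connected dense set. Indeed, almost every ray from a remaining point misses the removed set, so any two remaining points of a ball can be joined by two segments.

By Lemma 5.2 the ties therefore form a non-negligible set, and by Lemma 5.3 one of them is planar. After renumbering, the subproblem with objectives $1,2$ has a tie $\bar y\in\mathbb R^2$, and two different points $x,x'$ are mapped to $\bar y$ by $(f_1,f_2)$. By Lemma 5.1 we have $X(\bar y)=\{x,x'\}$ and $f_3(x)\neq f_3(x')$, and $\bar y$ is clean. By (5.2), $\bar y$ is an isolated tie of this subproblem.

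Now consider the subproblem with objectives $1,2,3$. It also satisfies (d), since projections of convex sets are convex. The point
$$y^0:=\big(\bar y,\max\{f_3(x),f_3(x')\}\big)$$
is one of its ties, and $X(y^0)=\{x,x'\}$.

Let $y\in T(y^0)$ be a planar tie close to $y^0$. Then $X(y)$ contains a point near $x$ and a point near $x'$, and these differ in $f_3$. So its index set is $J=\{1,2\}$. As $\bar y$ is isolated, $y_J=\bar y$ follows. Hence $X(y)=\{x,x'\}$ and $y_3\geqq y^0_3$.

By Lemma 5.3, near $y^0$ the set $T(y^0)$ is thus contained in the union of a negligible set and one ray starting at $y^0$. Projection along $e$ identifies a small neighbourhood of $y^0$ in the boundary with a disc. Removing a ray from the centre, and then a set of length zero, leaves a connected dense subset of the disc. This contradicts Lemma 5.2. □

**Example 5.5.** Theorem 5.4 fails for $m=2$. Let
$$X=([-3,1]\times\{1\})\cup([-1,3]\times\{2\}),\qquad f(x)=(x_1,-x_1x_2).$$
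The images of the two segments cross transversally at the tie $0$, and $Y_{nd}$ is the graph of a continuous strictly decreasing function $\gamma$ on an interval. Both properties persist under small perturbations. A transformation with $\varphi_1=-\gamma$ on this interval and $\varphi_2=\mathrm{id}$ maps $Y_{nd}$ onto a line segment, and so convexifies the problem.

## 6 Application to the compromise approach

Let $S_p(w)\subseteq Y$ be the image of the set of minimal points of $C_p(w)$. We say that the compromise approach is *complete for $p$* if
$$Y_{nd}\subseteq\bigcup_{w\in\Delta}S_p(w).$$
The question in [15, Sec. 6] is phrased with positive weights. We admit zero weights, because positive weights only generate properly nondominated points [15, Th. 5.1(d)].

Convexity of $\Phi^p(P)$ implies completeness. So for every regular tie-free problem the approach is complete for all $p\geqq p^*$. The converse holds generically if the efficient points avoid faces of low dimension.

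**Theorem 6.1.** *After almost every linear perturbation of $f$ the following is true. If at most $n-m+1$ constraints are active at each efficient point, then the compromise approach is complete for $p\in[1,\infty)$ if and only if $MOP$ is tie-free and $p\geqq p^*$.*

*Proof.* Besides regularity we need one more generic property. For $|A|\leqq n-m+1$ consider the system

$$\ell(x,\lambda,\mu)=0,\qquad\ell(x,\eta,\nu)=0\tag{6.1}$$

with $x\in X_A$, $\lambda\in\Delta_{[m]}$, $\mu,\nu\in\mathbb R^A$ and a vector $\eta\perp e$ of length one. As $\lambda$ and $\eta$ are linearly independent, linear perturbations change both equations arbitrarily. By Lemma 2.5 we may assume that the solutions form a manifold of dimension
$$2m-3-(n-|A|)\leqq m-2.$$

Sufficiency follows from Theorem 4.5. For necessity, assume completeness for $p$ and fix $q>p$. Let $\mathcal K^p$ be the compact set of critical pairs for which $x$ is a minimal point of $C_p(\omega_p(x,\lambda))$. This means
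$$\sum_j\lambda_ju_j(x)\,\frac{(u_j(x')/u_j(x))^p-1}{p}\geqq0\qquad\text{for all }x'\in X.$$
For positive $t\neq1$, the expression $(t^p-1)/p$ is strictly increasing in $p$. So, as in [15, Lem. 5.5], $x$ is also minimal for $C_q(\omega_q(x,\lambda))$, and any other minimal point $x'$ has $f_J(x')=f_J(x)$. Then $(x',\lambda)$ is critical, and (R3) gives $x'=x$. Thus $C_q(w)$ has a unique minimal point for every $w$ in the compact set $W:=\omega_q(\mathcal K^p)$.

We claim that $W=\Delta$. Let $w\in\Delta\setminus W$ be positive, and let $x$ be a minimal point of $C_q(w)$. Then $x$ is efficient, and $w=\omega_q(x,\lambda)$ for a critical pair with $\lambda>0$ outside $\mathcal K^p$. By completeness, $(x,\lambda')\in\mathcal K^p$ for some $\lambda'\neq\lambda$. Normalizing $\lambda'-\lambda$ gives a solution of (6.1). So $w$ lies in a finite union of smooth images of manifolds of dimension at most $m-2$. The relatively open set $\Delta\setminus W$ therefore has measure zero and is empty.

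Next we show that $Q:=\Phi^q(P)$ is convex. For $z\notin Q$, let $w$ maximize
$$\vartheta(w):=\min_{z'\in\Phi^q(Y)}\langle w,z'-z\rangle$$
over $\Delta$, and let $\bar z$ be the unique point attaining this minimum. By Danskin's formula, the derivative of $\vartheta$ at $w$ towards the $j$-th vertex of $\Delta$ is $\bar z_j-z_j-\vartheta(w)$. It is nonpositive for every $j$. Since $z\notin Q$, we have $\bar z_j>z_j$ for some $j$, so $\vartheta(w)>0$. Hence a half-space contains $Q$ but not $z$.

Theorem 4.5 now shows that $MOP$ is tie-free and that $q\geqq p^*$. As $q>p$ was arbitrary, $p\geqq p^*$ follows. □

**Example 6.2.** The bound on the number of active constraints cannot be raised in general. Let $X=[-1,1]$ and $f(x)=(x-2x^2,-x-2x^2)$. The efficient points are $\pm1$, and $n-m+2=1$ constraint is active at each. The compromise approach is complete for $p=1$, but these two points violate (1.1). All this persists under small linear perturbations.

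## 7 Conclusions

Under Assumption 2.1 and after almost every linear perturbation, convexifiability by monotone $\mathcal C^1$-transformations is equivalent to the order property (1.1). Whenever such a transformation succeeds, the $p$-th power succeeds as well, and (4.1) gives the exact threshold. With at least three objectives and generic polynomial perturbations of degree at most $2m+1$, giving up differentiability gains nothing.

Two questions remain open. We do not know whether linear perturbations suffice in Theorem 5.4. Moreover, when efficient points lie on faces of dimension below $m-1$, tie-freeness of a regular problem is sufficient but not necessary for completeness with a finite exponent, and we have no characterization for that case.
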